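\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[boxed]{algorithm}
\usepackage{algorithmic}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Inverting Matrices with Hierarchical Inverses,\\ and the Limits of Data-Driven Linear Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many data-driven solvers for linear systems keep the multilevel architecture of multigrid and learn its components, from prolongation weights to entire neural networks. Bartlett, Indyk and Wagner (COLT 2022) bounded the number of samples needed to learn the prolongation weights. Their work leaves open whether a good solver can be found efficiently.

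We show that on a given multilevel architecture of bounded dimension, one algorithm with no training data matches every high-accuracy solver of polylogarithmic depth and width, up to polylogarithmic factors in the running time. The matrix may be nonsymmetric or indefinite. The competing solver may be nonlinear and tuned to the matrix, and it only has to succeed on a small fraction of random right-hand sides. The main ingredient is an inversion theorem: if $A^{-1}$ is close enough to a strongly admissible hierarchical matrix of rank $k$, then it can be approximated using $\widetilde O(k)$ products with $A$ and $A^T$ and $\widetilde O(nk^2)$ further operations. No structure is required of $A$, its submatrices or its Schur complements. The two results are linked by the counting argument behind generalization bounds, which shows that the existence of a solver forces the inverse to be hierarchical.
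\end{abstract}

\section{Introduction}
Multigrid solves many large systems $Ax=b$ in nearly linear time, provided its components suit the matrix. Finding such components has traditionally been a separate research project for each family of equations, and it is especially hard for nonsymmetric and indefinite ones.

A growing literature hands this task to a learning mechanism. The multilevel architecture is kept, and what happens inside it is trained. Some works learn the prolongation matrices \cite{GGB19,LGM20}. Others learn a linear multilevel network \cite{HZE19}, or apply a nonlinear one to the residual \cite{AT23,ZLS26}. The hope is that training will discover fast solvers for systems where human design has not.

Bartlett, Indyk and Wagner \cite{BIW22} studied learned multigrid in the PAC framework of Gupta and Roughgarden \cite{GR17}. Using a refinement of the method of Goldberg and Jerrum \cite{GJ95}, they bounded the number of samples needed to choose prolongation weights with a fixed sparsity pattern. They also noted that no efficient procedure was known to minimize the empirical loss for any of the algorithms they studied \cite[Remark 2.4]{BIW22}.

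A sample bound thus leaves a basic question unanswered. Suppose that \emph{some} setting of the learnable components solves a given system quickly. Can we then solve it quickly, without being told the setting?

\paragraph{Our contribution.}
We show that we can, for a class of solvers that includes V-cycles, multilevel ReLU networks and their Krylov accelerations. Loosely speaking, if any solver in the class reaches high accuracy on a noticeable fraction of random right-hand sides, then a fixed algorithm solves the system for every right-hand side, using polylogarithmically many matrix-vector products and $\widetilde O(n)$ further operations.\footnote{The notation $\widetilde O$ hides factors polylogarithmic in $n$. Norms without a subscript are Euclidean or spectral.} The algorithm sees only the matrix and the architecture. In this regime, learning can save at most polylogarithmic factors.

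The proof goes through a second problem. It has been known since \cite{BH03} that the inverses of many discretized differential operators are close to \emph{hierarchical matrices}, in which the blocks that couple well-separated regions have low rank. This says that a compact inverse exists, but not how to find it. The standard fast algorithms use elimination, and they also need its intermediate matrices to be compressible. We give a nearly linear time algorithm that needs only the inverse to be compressible. To our knowledge, it is the first such algorithm for strongly admissible hierarchical matrices, the format needed to keep the ranks small in two or more dimensions.

\section{Background and Main Results}
Throughout, $A\in\R^{n\times n}$ is invertible, $n\geq2$, and $\kappa$ is an upper bound on $\norm{A}\norm{A^{-1}}$. We write $G[X,Y]$ for the submatrix of $G$ with rows $X$ and columns $Y$, and $\sigma_i(G)$ for the $i$-th largest singular value, which is zero if $i$ exceeds the rank. A Gaussian matrix has independent $N(0,1)$ entries.

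\subsection{Hierarchical Matrices}
\begin{definition}[hierarchy]\label{def:hier}
A \emph{hierarchy} is a sequence of undirected graphs $H_0,\ldots,H_L$, each with at most $n$ vertices. The vertex set of $H_0$ is $[n]$, and $H_L$ is a single vertex, called the root. For $j<L$, every vertex of $H_j$ has a parent in $H_{j+1}$, and adjacent vertices have equal or adjacent parents.

The \emph{cell} $Q(v)\subset[n]$ of $v\in H_j$ is its set of descendants in $H_0$, with $Q(i)=\{i\}$ for $i\in H_0$. Its \emph{near field} $Q_t(v)$ is the union of the cells of all vertices within distance $t$ of $v$ in $H_j$.
\end{definition}

Let $c$ be the largest number of children of a vertex, and let $\beta(t)$ be the largest number of vertices in a ball of radius $t$ in any $H_j$. For a constant $d\geq1$, we call the hierarchy \emph{$d$-dimensional} if $c=O(1)$, $L=O(\log n)$, and $\beta(t)=O(t^d)$ for $t\geq1$. The standard example is the family of dyadic cubes of a grid, where two cubes of the same size are adjacent if they touch. The definition does not restrict the shapes of the cells. In particular, it allows the long, thin cells used for anisotropic problems.

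\begin{definition}[compressibility]\label{def:comp}
A matrix $G\in\R^{n\times n}$ is \emph{$(k,t,\delta)$-compressible} if for every vertex $v$ of the hierarchy, with $Q=Q(v)$ and $F=[n]\setminus Q_t(v)$,
\[ \sigma_{k+1}(G[Q,F])\leq\delta\norm{G} \qquad\text{and}\qquad \sigma_{k+1}(G[F,Q])\leq\delta\norm{G}. \]
\end{definition}

Blocks between neighboring cells may have large rank, which is what \emph{strong admissibility} refers to. With the usual block partition, a matrix within $\delta\norm{G}$ of an $\mathcal H^2$-matrix of rank $k$ is $(k,1,\delta)$-compressible. The same holds for $\mathcal H$-matrices, with $O(c\beta(1)kL)$ in place of $k$. See \cite{GH03,Bor10} for these formats; we will use only Definition~\ref{def:comp}.

\subsection{Learning-Based Multilevel Solvers}\label{sec:solvers}
We allow a solver the operations of the GJ algorithms of \cite{BIW22}, namely arithmetic and sign tests on real numbers, and we arrange them along a hierarchy.

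\begin{definition}[local solver]\label{def:local}
A \emph{GJ circuit} is an acyclic circuit in which every gate is an input, a real constant, an operation $y\odot y'$ with $\odot\in\{+,-,\times,\div\}$, or a test that returns $1$ if $y\geq0$ and $0$ otherwise. Division by zero returns $0$. The \emph{depth} is the largest number of wires on a directed path.

A \emph{$\tau$-local solver} $f:\R^n\to\R^n$ is a GJ circuit of depth at most $\tau$ whose gates are placed on the vertices of the hierarchy, with at most $\tau$ gates per vertex. The $i$-th input and the $i$-th output are placed on $i\in H_0$. Every wire stays on one vertex, joins adjacent vertices, or joins a parent and a child.
\end{definition}

The constants and the wiring may depend on $A$ in any way. If a neural network predicts the weights of the solver from $A$, as in \cite{GGB19,LGM20}, then we charge nothing for training or evaluating that network.

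\paragraph{Multigrid.}
In learned multigrid, the prolongation matrices $P_j\in\R^{n_{j-1}\times n_j}$ have fixed sparsity patterns, where $n=n_0\geq\cdots\geq n_L=1$. Suppose each pattern has at least one position per row and $O(1)$ positions per column. The patterns define a hierarchy. Let $H_0$ be the symmetrized sparsity graph of $A$. Join $a$ and $a'$ in $H_j$ if the pattern of $P_j$ contains $(i,a)$ and $(i',a')$ for some equal or adjacent $i,i'\in H_{j-1}$. Thus $H_j$ contains the sparsity graph of the Galerkin matrix $A_j=P_j^TA_{j-1}P_j$, where $A_0=A$. As the parent of $i\in H_{j-1}$, pick any $a$ such that $(i,a)$ is in the pattern. Every other choice is adjacent to it.

If this hierarchy is $d$-dimensional, then a product with $P_j$, $P_j^T$ or $A_j$ takes $O(1)$ gates per vertex and depth $O(1)$. Hence $q$ V-cycles with $\nu$ Jacobi or multicolor Gauss--Seidel sweeps per level form an $O(q\nu\log n)$-local solver. This remains true if the restrictions, coarse matrices and smoothers are all learned separately within the same patterns.

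\subsection{Our Main Results}\label{sec:results}
Our first result says that a compressible inverse can always be computed quickly.

\begin{theorem}\label{thm:inv}
There is a randomized algorithm that receives a hierarchy and integers $k,t\geq1$, and accesses $A$ only by multiplying vectors by $A$ and $A^T$. Let $\beta=\beta(2t)$ and $K=k+\lceil2\ln(6n^2(L+1))\rceil$. The algorithm performs $O(c\beta KL)$ products and $O(c^2\beta^3K^2L^2\cdot n)$ further operations, and returns $\Phi,\Psi\in\R^{n\times n}$ with $O(c\beta KL\cdot n)$ nonzero entries.

If $A^{-1}$ is $(k,t,\delta)$-compressible for some $\delta\leq(13n\kappa)^{-4}$, then with probability at least $1-1/n$,
\[ \norm{I-A\Phi\Psi^T}\leq(13n\kappa)^2\delta\leq\tfrac12 . \]
\end{theorem}

Given this output, each \emph{refinement step} $x\leftarrow x+\Phi\Psi^T(b-Ax)$ at least halves the residual. Thus $O(\log(1/\epsilon))$ steps from $x=0$ give $\norm{Ax-b}\leq\epsilon\norm{b}$, for every $b$. Our second result says that the same algorithm competes with every local solver.

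\begin{theorem}\label{thm:learn}
Fix a $d$-dimensional hierarchy. Suppose there are a $\tau$-local solver $f$, a vector $b_0\in\R^n$ and a number $\rho>0$ such that for $b\sim N(b_0,\rho^2I)$,
\begin{equation}\label{eq:hyp}
 \Pr_b\left[\norm{Af(b)-b}\leq\rho\cdot(13n\kappa)^{-4}\right]\geq2^{-\tau}.
\end{equation}
Then, given only the hierarchy, $\tau$, and access to products with $A$ and $A^T$, we can compute $\Phi,\Psi$ that satisfy $\norm{I-A\Phi\Psi^T}\leq\frac12$ with probability at least $1-1/n$. The computation, and each subsequent refinement step, takes at most $(\tau\log n)^{O(d)}$ products and $n\cdot(\tau\log n)^{O(d)}$ further operations.
\end{theorem}

Some randomness in $b$ is needed, since a solver can store $A^{-1}b_0$ in its constants. In the distributional setting of \cite{GR17,BIW22}, we obtain an agnostic guarantee that uses no samples.

\begin{corollary}\label{cor:pac}
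Fix a $d$-dimensional hierarchy. Draw $(A,b_0)$ from any distribution under which $A$ has condition number at most $\kappa$, and then draw $b\sim N(b_0,\rho^2I)$. Let $0<\epsilon\leq\rho(13n\kappa)^{-4}$. Let $\hat x$ be the result of the algorithm of Theorem~\ref{thm:learn}, followed by $\lceil\log_2(1+\norm{b}/\epsilon)\rceil$ refinement steps. Then for every measurable assignment $A\mapsto f_A$ of $\tau$-local solvers,
\[ \Pr\left[\norm{A\hat x-b}>\epsilon\right]\leq\Pr\left[\norm{Af_A(b)-b}>\epsilon\right]+2^{-\tau}+1/n . \]
\end{corollary}

To interpret the bounds, consider a $d$-dimensional hierarchy with $t=1$ and $k\geq\log n$. Theorem~\ref{thm:inv} then uses $O(k\log n)$ products and $O(nk^2\log^2n)$ operations. The condition number enters only through the accuracy $\delta$ at which the rank is measured. For elliptic problems, that rank is polylogarithmic in $1/\delta$ \cite{BH03,Bor10,FMP15}. In Theorem~\ref{thm:learn}, one should think of $\kappa$ as polynomial and $\tau$ as polylogarithmic in $n$. For sparse $A$, a solver that reduces every error by a constant factor reaches the accuracy in \eqref{eq:hyp} after $O(\log n)$ repetitions (Corollary~\ref{cor:contract}).

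\begin{remark}[on the scope of the results]
The algorithm returns its own solver, and does not find optimal weights for a prescribed one. It is an improper learner, so it bypasses the question of empirical risk minimization. It must be given the hierarchy. The exponent in Theorem~\ref{thm:learn} is large, which leaves room for learning to be very useful in practice. Solvers of polynomial depth, such as W-cycles, do not yield a nearly linear bound.
\end{remark}

\begin{remark}[on the computational model]
As in \cite{BIW22}, real numbers have unbounded precision. Our algorithm uses arithmetic, comparisons, square roots and Gaussian samples at unit cost. We do not analyze rounding errors.
\end{remark}

\subsection{Technical Overview}
In a local solver, all information exchanged between a cell and the complement of its near field passes through a few coarse gates. We regard the values of these gates as the parameters of a function class. By Goldberg--Jerrum counting, this class realizes few sign patterns. On the other hand, if the corresponding block of $A^{-1}$ had many large singular values, then an accurate solver would have to realize many sign patterns along the singular vectors. So $A^{-1}$ is compressible.

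To invert $A$, we build an orthonormal basis of right-hand sides $\psi$, together with approximate solutions $\phi$, from the fine levels to the coarse ones. Compressibility implies that in every cell, all but $k$ directions $\psi$ have solutions essentially supported in the near field. The remaining directions are passed to the parent. The difficulty is to find the solutions, since a near field may contain a constant fraction of the unknowns. We show that after applying the current partial solver to random systems, the errors have low rank on each near field and nearly span the solutions we need. Sketched least squares then extracts them.

Our estimates lose a factor polynomial in $n\kappa$ at each level. To keep these losses from multiplying, we apply the partial solver \emph{twice}. An orthogonality relation then ensures that the error inherited from earlier levels enters only through its square.

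\paragraph{Proof roadmap.}
Section~\ref{sec:GJ} shows that a local solver forces compressibility. Section~\ref{sec:warm} treats sparse inverses as a warm-up. Section~\ref{sec:main} proves Theorem~\ref{thm:inv} and deduces Theorem~\ref{thm:learn} and Corollary~\ref{cor:pac}. Section~\ref{sec:other} gives applications, two of which are proved in the appendix.

\subsection{Related Work}
The generalization bounds of \cite{BIW22} for low rank approximation were sharpened in \cite{SO23}. Neither work gives a provably efficient learning procedure. Nearly linear time solvers are known under structural hypotheses on $A$, such as symmetric diagonal dominance \cite{ST14} or the multiresolution conditions of \cite{OS17}.

For weakly admissible hierarchical matrices, which correspond to graphs $H_j$ with no edges, fast inversion is classical (see \cite{GYM12}). Under strong admissibility, the standard methods are truncated block arithmetic \cite{GH03} and elimination schemes \cite{AD14,MHDY17,YM23}. Their efficiency relies on the fill-in remaining compressible. This has been proved for hierarchical LU factorizations of certain elliptic problems \cite{Beb07,FMP15}, and in general it is an empirical observation (see \cite[Remark 2]{YM23}). The closest guarantee we know is that of \cite{HKT08}. It shows that a truncated Newton iteration converges when only the inverse is assumed compressible, but it needs a starting point that is already close to the inverse.

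A hierarchical matrix can also be recovered from its products with vectors \cite{LLY11,LM24}. Quasi-optimal error bounds were recently proved under weak admissibility \cite{ACK25} and under strong admissibility \cite{Yes26}. Applied to $A^{-1}$, these guarantees presuppose a solver for $A$.

Our proofs borrow several ideas. Learning an inverse from pairs $(Ax,x)$ is the backward probing of \cite{CD12}, where the inverse lies near a known linear space of matrices. Building local spaces from the errors of the current solver is the principle of adaptive and bootstrap multigrid \cite{BFM04,BBKL11}. Our basis $\Psi$ resembles the wavelets of \cite{TW03}, and choosing right-hand sides whose solutions are localized is the idea of \cite{HP23}. Bottleneck arguments for circuits are classical \cite{Val77}, as is the use of sign counting to prove lower bounds on approximation \cite{War68}.

\section{From Solvers to Low Rank in the Goldberg--Jerrum Framework}\label{sec:GJ}
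We use the following form of Warren's theorem. Signs take values in $\{-1,0,1\}$.

\begin{fact}[{\cite{War68}, \cite[Corollary 2.1]{GJ95}}]\label{fct:warren}
Let $N,\Delta,h\geq1$. Any $N$ polynomials of degree at most $\Delta$ in $h$ real variables realize at most $(8eN\Delta)^h$ sign vectors.
\end{fact}

As in \cite[Theorem 3.3]{BIW22}, we need a bound in terms of degrees, because a bound in terms of the running time would be linear in $n$. A circuit makes many tests in parallel, so we count one layer at a time, following \cite{BMM98}.

\begin{lemma}\label{lmm:count}
Let $f$ be computed by a GJ circuit with $h\geq1$ inputs, at most $n$ outputs, at most $N$ gates, and depth at most $\tau$, where $\tau\geq1$. Let $\ell_1,\ldots,\ell_m$ be affine functions of the outputs, with $m\leq n$. As $z$ ranges over $\R^h$, the vector $(\ell_i(f(z)))_{i\leq m}$ realizes at most $\exp(O(h\tau(\tau+\log(Nn))))$ sign vectors.
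\end{lemma}
\begin{proof}
For $i=0,\ldots,\tau$ we partition $\R^h$ so that on each part, every gate of depth at most $i$ equals a fixed ratio of polynomials of degree at most $2^i$, whose denominator does not vanish there. One part suffices for $i=0$.

To pass from $i$ to $i+1$, split each part according to the signs of its at most $2N$ numerators and denominators. On each new part, every test of depth $i+1$ is constant, and the divisor in every division of depth $i+1$ is always zero or never zero. An arithmetic operation at most doubles the degree, so the property is maintained. By Fact~\ref{fct:warren}, the number of parts grows by a factor of at most $(16eN2^\tau)^h$.

On each final part, every $\ell_i(f(z))$ is a ratio of polynomials of degree at most $n2^\tau$. These ratios realize at most $(16en^22^\tau)^h$ sign vectors. Multiplying the bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lmm:cut}
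Consider a $\tau$-local solver and a vertex $v\in H_j$. Let $Q=Q(v)$ and $F=[n]\setminus Q_\tau(v)$. There is a set of at most $\tau\beta(\tau)$ gates that meets every path from an input in $Q$ to an output in $F$, and every path from an input in $F$ to an output in $Q$.
\end{lemma}
\begin{proof}
Take all gates placed on the ball of radius $\tau$ around $v$ in $H_j$. Follow a path of either kind from its end in $Q$. While it stays on levels $0,\ldots,j$, track the ancestor in $H_j$ of its current vertex. This ancestor starts at $v$ and moves by distance at most one per wire. The path has at most $\tau$ wires, so it cannot reach $F$ without visiting level $j+1$. The gate just before its first such visit belongs to our set.
\end{proof}

\begin{lemma}\label{lmm:rank}
Let $f$ be a $\tau$-local solver and let $\delta,\rho>0$. Suppose that $\norm{Af(b)-b}\leq\rho\delta$ with probability at least $2^{-\tau}$ over $b\sim N(b_0,\rho^2I)$. Then $A^{-1}$ is $(k,\tau,\delta)$-compressible with $k=O(\tau^2\beta(\tau)(\tau+\log(nL)))$.
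\end{lemma}
\begin{proof}
Let $G=A^{-1}$. Fix a vertex, and let $(X,Y)$ be $(Q,F)$ or $(F,Q)$, in the notation of Lemma~\ref{lmm:cut}. Let $s_1,\ldots,s_m$ be the singular values of $G[Y,X]$ that exceed $\delta\norm{G}$. Let $y_i$ and $x_i$ be the corresponding left and right singular vectors, padded with zeros to lie in $\R^n$. Our goal is to bound $m$.

Write $b=b_1+\rho\sum_{i=1}^m\xi_ix_i$, where $\xi\sim N(0,I_m)$ is independent of $b_1$. Fix a value of $b_1$ for which the solver succeeds with probability at least $2^{-\tau}$ over $\xi$. Define $\zeta\in\R^m$ by
\[ \zeta_i=\frac{\ip{y_i}{f(b)-Gb_1}}{\rho s_i} . \]
Since $\ip{y_i}{Gb-Gb_1}=\rho s_i\xi_i$, whenever the solver succeeds we have
\begin{equation}\label{eq:close}
 \norm{\zeta-\xi}\leq\frac{\norm{f(b)-Gb}}{\rho\delta\norm{G}}\leq\frac{\norm{Af(b)-b}}{\rho\delta}\leq1 .
\end{equation}

The vector $\zeta$ depends only on the outputs in $Y$, and the inputs outside $X$ are now fixed. Replace the gates given by Lemma~\ref{lmm:cut} with free variables. In the resulting circuit, the outputs in $Y$ are functions of these variables alone, so we may set the remaining inputs in $X$ to zero. The circuit has at most $\tau n(L+1)$ gates. By Lemma~\ref{lmm:count}, $\zeta$ always lies in a fixed union of $N_0$ closed orthants, where
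\[ \log N_0=O(\tau^2\beta(\tau)(\tau+\log(nL))) . \]

The squared distance of $\xi$ from a given orthant is distributed as $\sum_i\min\{\xi_i,0\}^2$. We have $\E\exp(-\frac32\min\{\xi_i,0\}^2)=\frac12+\frac14$. By Markov's inequality, the distance is therefore at most $1$ with probability at most $e^{3/2}(3/4)^m$. Together with \eqref{eq:close}, this gives $2^{-\tau}\leq N_0\cdot e^{3/2}(3/4)^m$, and hence $m=O(\tau+\log N_0)$.
\end{proof}

\section{Warm-up: The Case of a Sparse Inverse}\label{sec:warm}
Suppose that row $i$ of $G=A^{-1}$ is supported on a known set $T_i$ of size at most $p$. Draw a Gaussian $\Omega\in\R^{n\times p}$ and compute $Y=A\Omega$. Since $GY=\Omega$, we have
\[ G[i,T_i]\cdot Y[T_i,:]=\Omega[i,:] . \]
The rows of $A$ are linearly independent, so $Y[T_i,:]=A[T_i,:]\Omega$ has full row rank almost surely. Each row of $G$ is thus determined by a small linear system, and we recover $G$ from $p$ products and $O(np^3)$ operations.

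The point is that solved examples of $Ax=b$ are cheap if we choose $x$ first. The obstacle in general is that near fields on coarse levels are much too large for this argument. We overcome it by first solving for most directions in each cell, so that every near field has only a few unsolved directions left.

\section{Proof of the Inversion Theorem}\label{sec:main}
\subsection{Gaussian Sketches}
We need versions of two standard tools, the subspace embedding \cite{Sar06} and the randomized range finder \cite{HMT11}. Both follow from the next fact.

\begin{fact}[{\cite[Theorem II.13]{DS01}}]\label{fct:gauss}
Let $\Gamma\in\R^{a\times b}$ be Gaussian, with $a\geq b$, and let $s\geq0$. Each of the events $\sigma_1(\Gamma)>\sqrt a+\sqrt b+s$ and $\sigma_b(\Gamma)<\sqrt a-\sqrt b-s$ has probability at most $e^{-s^2/2}$.
\end{fact}

An \emph{$r$-sketch} is a $16r\times n$ Gaussian matrix divided by $4\sqrt r$.

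\begin{lemma}\label{lmm:sketch}
Let $r\geq1$ be an integer. Each of the following holds with probability at least $1-2e^{-r/2}$.
\begin{enumerate}
\item[(a)] For a fixed subspace of $\R^n$ of dimension at most $r$, an $r$-sketch $S$ satisfies $\frac12\norm{x}\leq\norm{Sx}\leq\frac32\norm{x}$ for all $x$ in the subspace.
\item[(b)] For a fixed matrix $X$ of rank at most $n$ and a Gaussian $\Omega$ with $16r$ columns, the orthogonal projection $P$ on the column space of $X\Omega$ satisfies $\norm{(I-P)X}\leq4\sqrt n\cdot\sigma_{r+1}(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Fact~\ref{fct:gauss} with $s=\sqrt r$, applied in an orthonormal basis of the subspace.

For (b), by the compact SVD and rotation invariance we may assume that $X$ is a $b\times b$ matrix with $b\leq n$. If $b\leq r$, then $\Omega$ has full row rank almost surely, and $PX=X$. Otherwise, let $V\in\R^{b\times r}$ hold the top right singular vectors, so that $X=XVV^T+X'$ with $\norm{X'}=\sigma_{r+1}(X)$. By Fact~\ref{fct:gauss}, with the stated probability, $\sigma_r(V^T\Omega)\geq2\sqrt r$ and $\norm{\Omega}\leq\sqrt b+5\sqrt r\leq6\sqrt n$. The matrix $Y=(V^T\Omega)^\dagger V^T$ then has norm at most $\frac12$ and satisfies $V^T\Omega Y=V^T$. Therefore
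\[ \norm{(I-P)X}\leq\norm{X-X\Omega Y}=\norm{X'(I-\Omega Y)}\leq(1+3\sqrt n)\,\sigma_{r+1}(X). \qedhere \]
\end{proof}

\subsection{The Algorithm}
Algorithm~\ref{alg:inv} has one stage per level. The columns of $\Psi$ are the right-hand sides solved so far, and the columns of $\Phi$ are their approximate solutions. The columns of $W_v$ span the unsolved directions in the cell of $v$. Matrices with no columns are allowed.

\begin{algorithm}[!t]
\caption{Inversion from matrix-vector products}\label{alg:inv}
\textbf{Input:} a hierarchy, integers $k,t$, and access to $A$ and $A^T$. \textbf{Output:} $\Phi,\Psi\in\R^{n\times n}$.
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\STATE Set $w=16cK$ and $r=2\beta w$. Let $\Phi,\Psi$ have no columns, and let $W_i=e_i$ for $i\in H_0$.
\FOR{$j=0,\ldots,L$}
\STATE Let $M=I-\Phi\Psi^TA$. Draw a Gaussian $\Omega\in\R^{n\times16r}$ and compute $Z=M(M\Omega)$.
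\STATE Draw a $17r$-sketch $S$ and compute $SA$.
\FOR{each $v\in H_j$ with a nonempty cell}
\STATE Let $B_v$ be an orthonormal basis for the column space of $Z[Q_t(v),:]$, extended by zero outside $Q_t(v)$.
\STATE Compute $X_v=(SAB_v)^\dagger SW_v$ and $R_v=SW_v-SAB_vX_v$.
\STATE If $j<L$, draw a Gaussian $\Theta_v$ with $16K$ columns, and let $U_v$ be an orthonormal basis for the column space of $R_v^T\Theta_v$. If $j=L$, let $U_v$ have no columns.
\STATE Complete $U_v$ to a square orthogonal matrix $[U_v\;\;V_v]$.
\STATE Append $W_vV_v$ to $\Psi$, and append $B_vX_vV_v$ to $\Phi$.
\ENDFOR
\STATE If $j<L$, form $W_v$ for each $v\in H_{j+1}$ by concatenating $W_uU_u$ over its children $u$ with nonempty cells.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Multiplying $A$ by a positive scalar divides $\Phi$ by that scalar and leaves $\Psi$ unchanged. For the analysis we may therefore assume that $G=A^{-1}$ has norm $1$, so that $\norm{A}\leq\kappa$. Let $\eta=(13n\kappa)^2\delta$. The hypothesis on $\delta$ gives
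\begin{equation}\label{eq:eta}
 \eta\leq\tfrac12 \qquad\text{and}\qquad \eta^2\leq\delta .
\end{equation}
We maintain two invariants at the start of stage $j$.
\begin{enumerate}
\item[(I1)] For each $v\in H_j$, the matrix $W_v$ has at most $w$ columns, all supported on $Q(v)$. The columns of $\Psi$ and of these matrices together form an orthonormal basis of $\R^n$.
\item[(I2)] Every column of $A\Phi-\Psi$ has norm at most $\eta/\sqrt n$.
\end{enumerate}
Both hold initially. Invariant (I1) is always preserved, because $[U_v\;\;V_v]$ is orthogonal, $U_v$ has at most $16K$ columns, and a vertex has at most $c$ children. The root passes nothing on, so the final $\Psi$ is an $n\times n$ orthogonal matrix. The work lies in preserving (I2).

\subsection{Analysis of One Stage}
Fix a stage $j$ and a vertex $v\in H_j$ with a nonempty cell. Condition on the earlier stages, and assume (I2). In this subsection, $\Phi$, $\Psi$ and $M$ denote their values at the start of the stage. Write $Q=Q(v)$, $T=Q_t(v)$ and $F=[n]\setminus T$, and let
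\[ \Pi=I-\Psi\Psi^T=\sum_{u\in H_j}W_uW_u^T, \qquad E=(A\Phi-\Psi)\Psi^T . \]
By (I2), $\norm{E}\leq\eta$. By (I1), $\Pi$ is an orthogonal projection and $E\Pi=0$. Since $I-A\Phi\Psi^T=\Pi-E$, we obtain
\begin{equation}\label{eq:square}
 M=G(\Pi-E)A \qquad\text{and}\qquad M^2=G\Pi(I-E)A+GE^2A .
\end{equation}
The second identity is the reason for applying $M$ twice. The term that is linear in $E$ begins with $G\Pi$, which has low numerical rank on every near field.

\begin{lemma}\label{lmm:local}
$\sigma_{r+1}(M^2[T,:])\leq3\sqrt n\,\kappa\delta$.
\end{lemma}
\begin{proof}
Let $T'=Q_{2t}(v)$ and $F'=[n]\setminus T'$. Then
\[ (G\Pi)[T,:]=G[T,T']\,\Pi[T',:]+G[T,F']\,\Pi[F',:] . \]
The set $T'$ consists of at most $\beta$ cells, so by (I1) the first term has rank at most $\beta w$.

The matrix $G[T,F']$ is a stack of at most $\min\{\beta,n\}$ nonempty blocks $G[Q(u),F']$, where $u$ is within distance $t$ of $v$. For each such $u$, the set $F'$ is disjoint from $Q_t(u)$, so the block is within $\delta$ of a matrix of rank at most $k$. The stack is thus within $\sqrt n\,\delta$ of a matrix of rank at most $\beta k$. Since $\beta(w+k)\leq r$, we get $\sigma_{r+1}((G\Pi)[T,:])\leq\sqrt n\,\delta$.

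Finally, \eqref{eq:eta} gives $\norm{(I-E)A}\leq2\kappa$ and $\norm{GE^2A}\leq\kappa\delta$. The lemma follows from \eqref{eq:square}.
\end{proof}

We say that $v$ is \emph{good} if the following three events occur.
\begin{enumerate}
\item[(E1)] The conclusion of Lemma~\ref{lmm:sketch}(b) holds for $M^2[T,:]$ and $\Omega$, with parameter $r$.
\item[(E2)] The conclusion of Lemma~\ref{lmm:sketch}(a) holds for $S$ on the span of the columns of $AB_v$ and $W_v$.
\item[(E3)] If $j<L$, the conclusion of Lemma~\ref{lmm:sketch}(b) holds for $R_v^T$ and $\Theta_v$, with parameter $K$.
\end{enumerate}
In each case the random matrix is independent of the object to which it is applied. The subspace in (E2) has dimension at most $16r+w\leq17r$, and $R_v$ has at most $n$ columns. Since $r\geq K$, the vertex is good with probability at least $1-6e^{-K/2}$.

\begin{lemma}\label{lmm:residual}
If $v$ is good, then $\sigma_{k+1}(R_v)\leq20n\kappa^2\delta$. If $v$ is also the root, then $\norm{R_v}\leq20n\kappa^2\delta$.
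\end{lemma}
\begin{proof}
We have $\sigma_{k+1}(G[F,Q])\leq\delta$, and $W_v$ has orthonormal columns supported on $Q$. Hence there is a subspace of coefficient vectors $a$, of codimension at most $k$, on which $\norm{(GW_va)[F]}\leq\delta\norm{a}$. At the root $F$ is empty, and we take the whole space. It suffices to bound $\norm{R_va}$ for a unit vector $a$ in this subspace.

Let $\psi=W_va$ and $x=G\psi$, so that $\norm{x}\leq1$ and $\norm{x[F]}\leq\delta$. Since $\Pi\psi=\psi$ and $E\psi=0$, \eqref{eq:square} gives $Mx=x$. Thus $x[T]=M^2[T,:]\,x$. By (E1) and Lemma~\ref{lmm:local}, the distance of $x[T]$ from the column space of $Z[T,:]$ is at most $12n\kappa\delta$. Consequently, there is a vector $y$ with $\norm{x-B_vy}\leq13n\kappa\delta$, and therefore
\[ \norm{\psi-AB_vy}\leq13n\kappa^2\delta . \]
The vector $X_va$ minimizes $\norm{S(\psi-AB_vy')}$ over all $y'$, and the minimum is $\norm{R_va}$. By (E2), $\norm{R_va}\leq\frac32\cdot13n\kappa^2\delta\leq20n\kappa^2\delta$.
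\end{proof}

\begin{lemma}\label{lmm:stage}
If $v$ is good, then the columns it appends to $\Phi$ and $\Psi$ satisfy (I2).
\end{lemma}
\begin{proof}
If $j<L$, then (E3) and Lemma~\ref{lmm:residual} give
\[ \norm{R_vV_v}=\norm{(I-U_vU_v^T)R_v^T}\leq4\sqrt n\cdot\sigma_{K+1}(R_v)\leq80n^{3/2}\kappa^2\delta . \]
At the root, the same bound on $\norm{R_vV_v}$ follows directly from Lemma~\ref{lmm:residual}. Now $R_vV_v=S(W_vV_v-AB_vX_vV_v)$, and the columns of the matrix in parentheses lie in the subspace of (E2). Hence
\[ \norm{W_vV_v-AB_vX_vV_v}\leq160n^{3/2}\kappa^2\delta\leq\eta/\sqrt n . \qedhere \]
\end{proof}

\subsection{Completing the Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:inv}]
By a union bound, all vertices with nonempty cells are good with probability at least $1-6n(L+1)e^{-K/2}\geq1-1/n$. In that case, Lemma~\ref{lmm:stage} and induction show that (I2) holds at the end. Since $\Psi$ is then orthogonal,
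\[ \norm{I-A\Phi\Psi^T}=\norm{\Psi-A\Phi}\leq\norm{\Psi-A\Phi}_F\leq\eta . \]

We turn to the cost. Each stage makes $O(r)$ products with $A$ to form $Z$, and $O(r)$ products with $A^T$ to form $SA$. Each index lies in at most $\beta$ near fields per level, so $\sum_{v\in H_j}|Q_t(v)|\leq\beta n$. A vertex appends at most $w$ columns, all supported on its near field. Thus $\Phi$ and $\Psi$ have $O(rLn)$ nonzeros, and all multiplications by them cost $O(r^2L^2n)$ in total.

At a vertex $v$, the matrices $B_v$ and $W_v$ are supported on $Q_t(v)$ and have $O(\min\{r,|Q_t(v)|\})$ columns. Since $SA$ is already known, all the work at $v$ takes $O(r^2|Q_t(v)|)$ operations, by matrix multiplication and Gram--Schmidt orthogonalization. This sums to $O(r^2\beta Ln)$, which also covers finding the near fields by breadth-first search. Substituting $r=32c\beta K$ gives the stated bounds.
\end{proof}

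\begin{proof}[Proof of Theorem~\ref{thm:learn}]
By Lemma~\ref{lmm:rank}, $A^{-1}$ is $(k,\tau,(13n\kappa)^{-4})$-compressible with $k=O(\tau^{d+2}(\tau+\log n))$. This value of $k$ depends only on $\tau$ and the hierarchy. Apply Theorem~\ref{thm:inv} with $t=\tau$, noting that $\beta=O(\tau^d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
Condition on $(A,b_0)$. If $f_A$ reaches residual $\epsilon$ with probability less than $2^{-\tau}$, then the right-hand side of the claimed inequality exceeds $1$. Otherwise \eqref{eq:hyp} holds, and by Theorem~\ref{thm:learn} the left-hand side is at most $1/n$. Now take the expectation over $(A,b_0)$.
\end{proof}

\section{Other Solvers and Other Systems}\label{sec:other}
We fix a $d$-dimensional hierarchy, except in the last application, which comes with its own hierarchy. We call $A$ \emph{sparse} if its off-diagonal nonzeros lie on edges of $H_0$. A product with $A$ or $A^T$ then costs $O(n)$ operations.

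\paragraph{Solvers with a convergence factor.}
Multigrid is usually judged by how much one cycle reduces the error. We allow any norm $\norm{x}_*=\norm{Jx}$, where $J$ has condition number at most $\kappa$. This includes the Euclidean norm, the residual norm ($J=A$) and, for symmetric positive definite $A$, the energy norm ($J=A^{1/2}$).

\begin{corollary}\label{cor:contract}
Let $A$ be sparse and let $0<\gamma\leq1$. Suppose some $\tau$-local solver $f$ satisfies $\norm{x-f(Ax)}_*\leq(1-\gamma)\norm{x}_*$ for all $x$. Given $\tau$, $\gamma$ and $\kappa$, we can compute $\Phi,\Psi$ as in Theorem~\ref{thm:learn} in $n\cdot(\tau\gamma^{-1}\log(n\kappa))^{O(d)}$ operations.
\end{corollary}
\begin{proof}
Repeat $x\leftarrow x+f(b-Ax)$ for $q$ steps, starting from $x=0$. This is an $O(q\tau)$-local solver. Each step contracts $\norm{A^{-1}b-x}_*$ by $1-\gamma$, so the final residual is at most $\kappa^2(1-\gamma)^q\norm{b}$. For $b\sim N(0,I)$ we have $\norm{b}\leq2\sqrt n$ with probability at least $3/4$. Hence \eqref{eq:hyp} holds for the repeated solver with $q=O(\gamma^{-1}\log(n\kappa))$.
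\end{proof}

\paragraph{Sequential Gauss--Seidel smoothing.}
The multigrid method of \cite{LGM20}, whose two-level form is analyzed in \cite{BIW22}, uses Gauss--Seidel sweeps in a fixed order. Such a sweep may have large depth. For positive definite matrices, the V-cycle is nevertheless covered by Corollary~\ref{cor:contract}, through the following lemma, proved in Appendix~\ref{app:gs}.

\begin{lemma}\label{lmm:gs}
Let $A$ be symmetric positive definite, and let the hierarchy come from prolongation patterns as in Section~\ref{sec:solvers}. Suppose that for some prolongation weights, the Galerkin V-cycle with at most $\nu$ Gauss--Seidel sweeps per level, in any order, contracts the energy norm of the error by $1-\gamma$. Then some $O(\log n)$-local solver contracts it by $1-\Omega(\gamma^2/(\nu\log n))$.
\end{lemma}

\paragraph{Neural solvers and Krylov acceleration.}
A ReLU is a test followed by a product. Thus a U-Net or a multilevel message passing network over the hierarchy, with ReLU activations and polylogarithmically many layers and channels, is a $\mathrm{polylog}(n)$-local solver. An inner product can be summed up to the root and broadcast back with $O(1)$ gates per vertex and depth $O(\log n)$. So the class is also closed under polylogarithmically many steps of preconditioned conjugate gradients or flexible GMRES.

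The output of Algorithm~\ref{alg:inv} is itself a \emph{linear} local solver. In an upward pass, each vertex $v$ assembles $W_v^Tb$ from its children, sends $U_v^TW_v^Tb$ to its parent, and keeps $V_v^TW_v^Tb$. The kept values are the entries of $\Psi^Tb$. They are copied across the ball of radius $t$ around $v$ and down to $Q_t(v)$, where the rows of $\Phi$ are applied. The depth and the number of gates per vertex are polynomial in $c,\beta,K,L,t$.

Combining this with Lemma~\ref{lmm:rank} and the proof of Corollary~\ref{cor:contract} gives a characterization. For families of sparse matrices with $\kappa=\mathrm{poly}(n)$, the following are equivalent.
\begin{enumerate}
\item Some $\tau$-local solver satisfies \eqref{eq:hyp}, with $\tau=\mathrm{polylog}(n)$.
\item $A^{-1}$ is $(k,t,(13n\kappa)^{-4})$-compressible, with $k,t=\mathrm{polylog}(n)$.
\item Some linear $\mathrm{polylog}(n)$-local solver halves every residual.
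\end{enumerate}

\paragraph{Elliptic systems with arbitrary coupling.}
Theorem~\ref{thm:inv} turns a compressibility estimate into an algorithm. We give one example, for which we do not know an earlier nearly linear time solver.

Let $d,p,\Lambda$ be constants, let $m\geq2$ be a power of two, and let $D$ be any subset of the grid $[m]^d$. The unknown is a function $x:D\to\R^p$, extended by zero to $\mathbb Z^d$, so that $n=p|D|$. Let $\nabla x(z)=(x(z+e_a)-x(z))_{a\leq d}\in\R^{pd}$, and define $A$ by
\begin{equation}\label{eq:pde}
 y^TAx=\sum_{z\in\mathbb Z^d}\nabla y(z)^TC(z)\nabla x(z)+\sum_{z\in D}y(z)^TV(z)x(z) .
\end{equation}
The coefficient matrices need not be symmetric, and may vary arbitrarily with $z$. We assume that for all $z$ and $\xi$,
\[ \norm{C(z)}\leq\Lambda, \qquad \xi^TC(z)\xi\geq\norm{\xi}^2, \qquad \xi^TV(z)\xi\geq-\Lambda m^{-2}\norm{\xi}^2 . \]
The skew-symmetric part of $V$ is unrestricted. With $p=2$, this includes the complex operator $-\Delta+\mathrm iu(z)$, for a real potential $u$ of any size and sign pattern.

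\begin{theorem}\label{thm:pde}
Suppose the matrix in \eqref{eq:pde} has condition number at most a given $\kappa$. For $0<\epsilon\leq\frac12$, with probability at least $1-1/n$ we can find $x$ with $\norm{Ax-b}\leq\epsilon\norm{b}$ in $n\cdot\log^{O(d)}(m\kappa)\cdot\log(1/\epsilon)$ operations.
\end{theorem}
The proof is in Appendix~\ref{app:pde}.

\appendix

\section{Omitted Proofs from Section~\ref{sec:other}}
\subsection{Proof of Lemma~\ref{lmm:gs}}\label{app:gs}
We compare the V-cycle with the additive preconditioner of \cite{BPX90}, as is customary in the theory of subspace corrections \cite{Xu92,GO95}. In this proof, inner products and norms on $\R^n$ are those defined by $\ip{x}{y}=x^TAy$.

Let $\bar P_j=P_1\cdots P_j$, with $\bar P_0=I$, so that $A_j=\bar P_j^TA\bar P_j$. The columns of $\bar P_j$ are nonzero, since otherwise Gauss--Seidel on $A_j$ is undefined. Let $\pi_{j,a}$ be the orthogonal projection on column $a$ of $\bar P_j$. A Gauss--Seidel update of coordinate $a$ on level $j$ minimizes the energy of the error along that column, so it multiplies the error by $I-\pi_{j,a}$. The exact solve at the root is one such update. The cycle therefore multiplies the error by $(I-\pi_N)\cdots(I-\pi_1)$, where each pair $(j,a)$ contributes at most $\nu$ of the projections $\pi_1,\ldots,\pi_N$.

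Let $T=\sum_{j,a}\pi_{j,a}$, which is self-adjoint. Given $x$, put $x_0=x$ and $x_i=(I-\pi_i)x_{i-1}$. By the Pythagorean identity, $\sum_i\norm{\pi_ix_{i-1}}^2\leq\norm{x}^2$. Since $\norm{x_N}\leq(1-\gamma)\norm{x}$, the Cauchy--Schwarz inequality gives
\[ \gamma\norm{x}^2\leq\ip{x}{x-x_N}=\sum_{i=1}^N\ip{\pi_ix}{\pi_ix_{i-1}}\leq\sqrt{\nu\ip{x}{Tx}}\cdot\norm{x} . \]
So the eigenvalues of $T$ are at least $\gamma^2/\nu$.

On each level, the Gram matrix of the normalized columns of $\bar P_j$ has at most $\beta(1)$ nonzeros per row, each of absolute value at most $1$. So the eigenvalues of $T$ are at most $\lambda=\beta(1)(L+1)=O(\log n)$. The map
\[ f(b)=\frac1\lambda\sum_{j=0}^L\bar P_j\,\mathrm{diag}(A_j)^{-1}\bar P_j^Tb \]
satisfies $f(Ax)=Tx/\lambda$, and hence contracts the error by $1-\gamma^2/(\nu\lambda)$. It is computed by one pass of restrictions and one pass of prolongations, so it is $O(\log n)$-local. \qed

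\subsection{Proof of Theorem~\ref{thm:pde}}\label{app:pde}
Let $H_0$ consist of the unknowns, where two are adjacent if their grid points are within $\ell_\infty$-distance $1$. For $j\geq1$, let $H_j$ consist of the dyadic cubes of side $2^{j-1}$ that meet $D$, with the same adjacency rule. Parents are given by containment. Then $c$ and $\beta(2)$ are constants, and $L=O(\log m)$. A product with $A$ or $A^T$ costs $O(n)$ operations. By Theorem~\ref{thm:inv}, it suffices to prove the next lemma and take $s=\lceil4\log_2(13n\kappa)\rceil$. The argument is a discrete version of that in \cite{BH03}.

\begin{lemma}
For every integer $s\geq1$, $A^{-1}$ is $(O(s^{d+1}),1,2^{-s})$-compressible.
\end{lemma}
\begin{proof}
Since $A^T$ has the same form as $A$, it suffices to treat the blocks $A^{-1}[Q,F]$. On level $0$ they have one row. Otherwise, $Q$ consists of the unknowns in a cube $B$ of side $R\leq m$. If $R<8s$, the block has $O(s^d)$ rows and we are done. So assume $R\geq8s$, and let $h=\lfloor R/(4s)\rfloor\geq2$. For $0\leq i\leq s$, let $B_i$ be the cube of points within $\ell_\infty$-distance $4hi$ of $B$. Let $b$ be supported on $F$, and let $x=A^{-1}b$. Then $Ax$ vanishes on $D\cap B_s$. We write $\norm{x}_{B_i}$ for the Euclidean norm of $x$ on $B_i$.

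Fix $i<s$, and let $\chi(z)=\max\{0,1-\mathrm{dist}_\infty(z,B_i)/h\}$. The function $y=\chi^2x$ is supported on $D\cap B_s$, so $y^TAx=0$. Its differences are
\[ y(z+e_a)-y(z)=\chi(z)^2\big(x(z+e_a)-x(z)\big)+\big(\chi(z+e_a)^2-\chi(z)^2\big)\,x(z+e_a) . \]
The last coefficient has absolute value at most $2\chi(z)/h+1/h^2$. It vanishes unless $z$ is within distance $h$ of $B_i$, in which case $z$ and all its neighbors lie in $B_{i+1}$. Put $\mathcal E^2=\sum_z\chi(z)^2\norm{\nabla x(z)}^2$ and $\mathcal N=\norm{x}_{B_{i+1}}$. Substitute into \eqref{eq:pde} and apply the Cauchy--Schwarz inequality, bounding $\nabla x$ by the values of $x$ in the term with $1/h^2$. This gives
\[ 0=y^TAx\geq\mathcal E^2-O(\mathcal E\mathcal N/h)-O(\mathcal N^2/h^2)-\Lambda\mathcal N^2/m^2 . \]
Since $h\leq m$, it follows that $\mathcal E=O(\mathcal N/h)$.

For a small constant $\alpha>0$, partition $B_i$ into $O(s^d)$ boxes with sides at most $a=\lceil\alpha h\rceil$. Suppose that $x$ has mean zero on each box. If $a=1$, then $x$ vanishes on $B_i$. Otherwise, we use the discrete Poincar\'e inequality: the nonzero eigenvalues of the graph Laplacian of such a box are at least $4\sin^2(\pi/(2a))\geq4/a^2$. Since $\chi=1$ on $B_i$ and $a/2\leq\alpha h$, this gives $\norm{x}_{B_i}\leq\alpha h\mathcal E$. Thus, for $\alpha$ small enough, in both cases
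\[ \norm{x}_{B_i}\leq\tfrac12\norm{x}_{B_{i+1}} . \]

Requiring mean zero on all the boxes, for all $i<s$, imposes $O(s^{d+1})$ linear conditions on $b$. Under these conditions,
\[ \norm{x}_{B}\leq2^{-s}\norm{x}\leq2^{-s}\norm{A^{-1}}\norm{b} . \]
The lemma follows from the min-max characterization of singular values.
\end{proof}

\end{document}
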